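# A Logarithmic Term in the Expected Optimal Value of the Multidimensional Assignment Problem of Large Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the $d$-dimensional axial assignment problem with $n$ elements per dimension. Let the costs be iid and nonnegative, with finite mean and with quantile function $a_1u+O(u^2)$ at the origin, $a_1>0$. Krokhmal, Grundel and Pardalos conjectured that the expected optimal value equals $C/n^{d-2}+O(1/n^{d-1})$. We prove that, for every fixed $d$ above an absolute constant, the leading term of this conjecture is correct and its error term is false. The expected optimal value is
$$a_1\Big(\frac{\lambda_d}{n^{d-2}}-\frac{(d-2)\theta_d}{2}\,\frac{\ln n}{n^{d-1}}\Big)+O\Big(\frac1{n^{d-1}}\Big),$$
where $\lambda_d,\theta_d>0$ are determined by a distributional fixed point equation. The constant $\lambda_d$ is the one predicted by Martin, Mézard and Rivoire. Small dimensions, such as $d=3$, are not covered.

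**Keywords:** multidimensional assignment problem, random assignment problem, expected optimal value, finite-size correction, cavity method

## 1 Introduction

Given an array of costs $c_{i_1\cdots i_d}$, the axial Multidimensional Assignment Problem (MAP) asks for
$$z^*_{d,n}=\min_{\pi_1,\dots,\pi_{d-1}}\ \sum_{i=1}^n c_{i,\pi_1(i),\dots,\pi_{d-1}(i)},$$
where the $\pi_j$ are permutations of $\{1,\dots,n\}$. Equivalently, one seeks a cheapest perfect matching in a complete $d$-partite hypergraph. We take the costs to be iid with c.d.f. $F$ and write $Z^*_{d,n}=\mathbb E z^*_{d,n}$.

The case $d=2$ is well understood. For exponential costs, Aldous [1] proved that $Z^*_{2,n}\to\pi^2/6$. The exact formula $Z^*_{2,n}=\sum_{i\le n}i^{-2}$ of [9, 13] shows that the error is of order $1/n$. For $d\ge3$, Krokhmal, Grundel and Pardalos [7] considered distributions with
$$F^{-1}(u)=a_1u+O(u^2),\qquad u\to0+,\quad a_1>0, \tag{1}$$
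and conjectured, at the end of their analysis, that
$$Z^*_{d,n}=\frac{C}{n^{d-2}}+O\Big(\frac1{n^{d-1}}\Big),\qquad a_1\le C\le a_1\lceil e^{d-1}\rceil. \tag{2}$$
Martin, Mézard and Rivoire [10] predicted the value of $C$ by the non-rigorous cavity method. Frieze and Sorkin [5] determined the order of $Z^*_{d,n}$ up to a factor $\ln n$, and Frankston, Kahn, Narayanan and Park [4] proved $Z^*_{d,n}=\Theta(n^{-(d-2)})$. The latter is the best published bound known to us.

This paper determines $Z^*_{d,n}$ to the accuracy asked for in (2), for every fixed $d$ above an absolute constant $d_0$. If $F$ has finite mean and satisfies (1), then
$$Z^*_{d,n}=a_1\Big(\frac{\lambda_d}{n^{d-2}}-\frac{(d-2)\theta_d}{2}\,\frac{\ln n}{n^{d-1}}\Big)+O\Big(\frac1{n^{d-1}}\Big). \tag{3}$$
As $d\to\infty$, $\lambda_d=e^{d-2}+\frac14+o(1)$ and $\theta_d=e^{d-2}+o(1)$. In these dimensions the prediction of [10] is therefore correct, and (2) fails for every such $F$.

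Logarithmic corrections of this kind occur in the random energy model [2]. Ding, Sly and Sun [3] established one for the independence number of random regular graphs of large degree, by a second moment argument. There the optimum has bounded fluctuations. In the MAP the local structure is random and is expected to produce fluctuations much larger than the correction we seek, so we proceed differently.

We count, with smooth weights, the assignments whose cost is within a given budget. We then show that the cavity equations hold for this count with mean error $O(1/n)$, down to the budget at which solutions disappear. Integrating over the density of cheap tuples gives the mean of the scaled optimum $n^{d-1}z^*_{d,n}$ up to an additive constant.

Several ingredients are borrowed. Following the logarithm of the number of matchings as edges are removed is the idea of Johansson, Kahn and Vu [6]. Lemma 1 adapts the iteration of [4], in the planted form of [12]. Revealing part of a Gibbs sample is the pinning device of [11], used here for a different purpose. Proving mean-square estimates first and estimates of means afterwards follows Talagrand's treatment of spin glasses at high temperature [14]. We use the Mecke and perturbation formulas for Poisson processes [8] throughout.

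Section 2 introduces the count and shows that it depends regularly on single vertices. Section 3 defines the constants and proves (3) for exponential costs. Section 4 passes to general distributions.

## 2 Budget representation of the MAP and related lemmata

Throughout, $d\ge d_0$ and $n$ is large in terms of $d$. We fix $A=1000$. The letter $C_0$ denotes absolute constants, and $C,c>0$ denote constants that depend only on $d$. Their values may change between occurrences.

### 2.1 States

Regard the $d$ index sets as the *sides* of a hypergraph. For a parameter $D$, let every $d$-tuple carry an independent Poisson process of rate $Dn^{1-d}$ on $(0,\infty)$. Each point is an *edge* $e$ on that tuple, and its position $\xi_e$ is its cost. Let $H(M)$ be the total cost of a matching $M$. Let $L_D$ be the least cost of a perfect matching with $n$ vertices per side, and put $L=L_1$. Then $L_D$ is distributed as $L/D$, and $L$ is distributed as $n^{d-1}z^*_{d,n}$ for exponential costs of mean 1.

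A *state* $\sigma=(V,k,E)$ consists of vertex sets $V=(V_1,\dots,V_d)$ with their edges, an integer $k\le\min_j|V_j|$, and a budget $E$. Put
$$N(\sigma)=\prod_j\binom{|V_j|}{k}^{-1}\sum_{|M|=k}\psi(E-H(M)),\qquad \psi(x)=\min(e^{Ax},e^{x/A}). \tag{4}$$
The Gibbs measure $\langle\cdot\rangle$ gives each $k$-matching a probability proportional to its term in (4). Write $p_e$ for the Gibbs probability of the edge $e$, and $\pi_v$ for the probability that the vertex $v$ is covered. The *slope* $b(\sigma)=\partial_E\ln N(\sigma)$ lies in $[1/A,A]$.

We consider the range
$$n-C\ln^2n\le k\le|V_j|\le n,\qquad n-Cn^{0.9}\le E\le2n,\qquad e^{d-4}\le D\le n^4.$$
The constant here is arbitrary, and a proof may apply earlier lemmas with a larger one. For fixed $V,k,D$, let $\mathfrak m$ be the product of $\mathbb P$ and Lebesgue measure in $E$ on this range. All estimates are uniform in $V,k,D$. The lower bound on the slope gives
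$$\mathfrak m(z\le N\le z')\le A\ln\frac{z'}z,\qquad \int_{N\le z}N^q\,d\mathfrak m\le Az^q\ \ (q\ge1),\qquad\int_{N\ge z}N^{-1}d\mathfrak m\le \frac Az. \tag{5}$$

Side $j$ has *excess* if $|V_j|>k$. For $u$ on such a side, put
$$\sigma-u=(V-u,k,E),\qquad y(u)=N(\sigma-u)/N(\sigma).$$
Then $\operatorname{avg}_u y(u)=1$, where avg denotes the uniform average. More generally, let $I$ be a set of sides with excess, and let $a$ contain one vertex from each of them. Put
$$\rho_{\sigma,I}(a,\xi)=N(V-a,k,E-\xi)/N(\sigma).$$

For an edge $e$ let $\sigma-e=(V\setminus e,k-1,E-\xi_e)$. Conditioning on $e\in M$ gives the Gibbs measure of $\sigma-e$. For $v\in V_j$ let $\sigma_v=(V-v,k-1,E)$. The *kernel* of $\sigma_v$ is $\rho=\rho_{\sigma_v,I}$, where $I$ consists of the sides other than $j$. An edge $e$ at $v$ is a pair $(a,\xi)$, and we put $\rho_e=\rho(a,\xi)$ and $T_v=\sum_{e\ni v}\rho_e$. With $\gamma=\prod_j k/|V_j|$,
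$$p_e=\gamma\frac{N(\sigma-e)}{N(\sigma)},\qquad \pi_vN(\sigma)=\gamma N(\sigma_v)T_v,\qquad 1-\pi_v=\frac{|V_j|-k}{|V_j|}\,y(v). \tag{6}$$
The last expression is read as 0 if there is no excess. Given $\sigma_v$, the edges at $v$ form a Poisson process. Its intensity is $D'=D\prod_{i\ne j}(|V_i|/n)$ times the product of the uniform measure in $a$ and Lebesgue measure in $\xi$.

### 2.2 Moment estimates

Put $\epsilon_0=d^{-20}$ and $\omega=d^{-18}/\ln D$.

**Lemma 1.** $\mathbb P\big(L>(1+\epsilon_0)e^{d-2}n\big)\le e^{-n^c}$.

*Proof.* Split the process into independent parts $G_0,G_1$ of intensities $1-\epsilon_0/4$ and $\epsilon_0/4$. Put $E_0=(1+\epsilon_0/2)e^{d-2}n$ and $1+\epsilon_1=(1-\epsilon_0/4)(1+\epsilon_0/2)$. The number $X$ of perfect matchings of cost at most $E_0$ satisfies $\mathbb EX(G_0)\ge(1+\epsilon_1)^n$.

Add to $G_0$ a uniformly random perfect matching $M$, with costs uniform on $\{H\le E_0\}$. The law of $G_0\cup M$ has density $X/\mathbb EX$ with respect to that of $G_0$. Hence $X(G_0\cup M)\le t\,\mathbb EX$ with probability at most $t$. The expected number of matchings counted by $X(G_0\cup M)$ that use exactly $j$ edges of $G_0$ is at most
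$$n^d\binom nj(j/n)^{(d-2)j}(1+\epsilon_1)^j.$$
For $j\le(1-\eta)n$, where $\eta=e^{-d/3}$, this is at most $n^d(1+\epsilon_1)^{-\eta n}\mathbb EX$. So with probability $1-e^{-cn}$, $M$ contains a set $S$ of at most $\eta n$ tuples that is completed to a perfect matching by edges of $G_0$ of total cost at most $E_0$.

We now shrink $S$ in rounds. Suppose $|S|\le\ell$. Let $\pi$ be the sub-probability law of $S$ on the event of success so far, given the parts of $G_0,G_1$ already used. Since $S\subset M$, we have $\pi(S\supset R)\le\varkappa^{-|R|}$ with $\varkappa=(n/e)^{d-1}$.

Let $W$ contain each tuple independently with probability $p$. The law of $S\cup W$ has density $z(U)=\sum_{S'\subset U}\pi(S')p^{-|S'|}$ with respect to that of $W$. The terms of $z(S\cup W)$ with $|S'\cap S|>i$ have expectation at most $\zeta=\sum_{r>i}\binom\ell r(p\varkappa)^{-r}$. As before, except with probability $2\sqrt\zeta$, some $S'\subset S\cup W$ in the support of $\pi$ has $|S'\cap S|\le i$. We replace $S$ by $S'\cap S$.

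In round $r$ take $p\varkappa=2^8$ and $i=\ell/2$. Let $W$ consist of the tuples with an edge of $G_1$ of cost in $((r-1)t_0,rt_0]$; this requires $t_0\le C_0e^d/\epsilon_0$. Stop when $\ell\le n^{1/4}$. The failure probability is at most $e^{-n^c}$, and the added cost is at most $4\eta nt_0\le\epsilon_0e^{d-2}n/4$.

Except with probability $e^{-n^c}$, the measure $\pi$ now has mass at least $1/2$. Taking $i=0$, we see that a set $W$ with $p\varkappa=100n^{1/4}$ contains a member of its support with probability at least $1/4$. We try $n^{1/4}$ further cost intervals of this kind, which adds $O(n^{3/4})$ to the cost. ∎

Call $V$ *clean* if $\sum_{e\subset V}(1+\xi_e)^{-3}\le Dn$ and every state on a subset of $V$ with $k\ge n-\ln^3n$ and $0.9n\le E\le2n$ has the following properties.

- (a) If $N\ge1$, then $\langle e^{H-5n}\rangle\le1$.
- (b) If $N\ge1$, then $\frac1n\sum_ep_e^2\le\frac\omega2+\langle\mathbf 1\{H\le E-x\}\rangle+2e^{x/A}/N$ for all $x\ge0$.
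- (c) If $D>e^{d+1}$, then $N\ge e^n$.

Subsets of a clean set are clean.

**Lemma 2.** *$V$ is clean with probability at least $1-n^{-20}$.*

*Proof.* The first condition follows from a Chernoff bound. Next consider states without excess. Events of probability $e^{-n^c}$ can be excluded for all subsets and all integer $E$ at once. Rounding $E$ changes the weights by bounded factors.

Put $\lambda=DEk^{d-2}/n^{d-1}$ and $\beta=k/E$. We have $\psi(x)\le e^{\beta x}$, and
$$\bar N:=\mathbb E\sum_Me^{\beta(E-H(M))}=e^kk!^{d-1}(\lambda/k^{d-1})^k\asymp k^{(d-1)/2}(\lambda e^{2-d})^k.$$
If there are fewer than $t^{-k}/2$ matchings of cost at most $E$, then keeping each edge with probability $t\le1$ destroys all of them with probability at least $1/2$. Lemma 1, with $t=(1+\epsilon_0)e^{d-2}/\lambda$ when this is at most 1, therefore gives $\max(N,1)\ge e^{-2\epsilon_0n}\bar N$. This proves (c). Since also $\psi(x)\le e^{(\beta+1)x}$, Markov's inequality gives (a), even with $e^{-n}$ in place of 1.

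For $i=tk\ge1$,
$$\mathbb E\sum_{|M\cap M'|=i}\psi(E-H(M))\,\psi(E-H(M'))\le\bar N^2\binom ki\Big(\frac{(k-i)!}{k!}\Big)^{d-1}\Big(\frac{k^{d-1}}{2\lambda}\Big)^i\le\bar N^2\Big(\frac{e^{1+(d-1)g(t)}}{2t\lambda}\Big)^i, \tag{7}$$
where $g(t)=1+\frac{1-t}t\ln(1-t)$. We have $g\le1$, and $g\le3/4$ for $t\le0.9$. For $\omega/3\le t\le0.9$ the last bracket is at most $\lambda^{-1/5}$. Then (7) is at most $\bar N^2\exp(-d^{-18}n/20)$, so these overlaps have exponentially small Gibbs probability when $N\ge1$. If $D>e^{d+1}$, the same holds for $t\ge0.9$.

If $D\le e^{d+1}$, consider pairs of edge-disjoint matchings of size $j$ that cover the same vertices and each cost at most $6n$. Their expected number is at most $\big(36D^2(j/n)^{d-4}\big)^j$. Since $e^2<10$, the sum over $1\le j\le n/10$ is $O(n^{4-d})$. We exclude such pairs.

Now $\sum_e p_e^2$ is the mean overlap of two Gibbs samples. Hence $\frac1n\sum_ep_e^2$ is at most $\omega/2$ plus the probability that the two samples coincide. That probability is at most $\langle\mathbf 1\{H\le E-x\}\rangle+e^{x/A}/N$.

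A state with excess is a mixture of states without excess, weighted by their values of $N$. The bounds used for (a) and (c) are linear, so they pass to the mixture. For (b), use the convexity of $\sum p_e^2$ and note that components with $N<1$ have total weight at most $1/N(\sigma)$. ∎

Put $\hat N=\min(N,n^{2d})$. Call a state *diffuse* if $N\ge1$ and $\sum_ep_e^2\le\omega n$.

**Lemma 3.** *For $1\le q\le24$,*
$$\int_{N\ge1}\langle(E-H)_+\rangle\,d\mathfrak m\le Cn,\qquad \int_{\text{clean, not diffuse}}\hat N^q\,d\mathfrak m\le C.$$

*Proof.* Apply the Mecke formula to the $k$ edges of a matching $M$ with $H(M)\le E-x$, and multiply their costs by $E/(E-x)$. The Jacobian contributes at most $e^{-xk/E}$. The weight of $M$ falls by a factor at most $e^{x/A}$, and $N$ falls by a factor between 1 and $e^{Ax}$. Therefore
$$\int_{1\le N\le z}\langle\mathbf 1\{H\le E-x\}\rangle\,d\mathfrak m\le e^{-x/3}\,\mathfrak m(e^{-Ax}\le N\le z). \tag{8}$$
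Taking $z=\infty$ and integrating in $x$ gives the first claim.

For the second, consider $\hat N\in[z,ez)$ with $z\ge64\omega^{-2}$, and take $x=\frac A2\ln z$ in (b). By (8) and (5), the clean non-diffuse states at this level have measure at most $C\omega^{-1}z^{-A/6}\ln z$. There is an extra factor $n$ if $ez>n^{2d}$. These bounds can be summed against $z^q$. Smaller levels are covered by (5) when $D\le e^{d+1}$, and are absent by (c) otherwise. ∎

### 2.3 Regularity with respect to single vertices

The next lemma converts an estimate for one random vertex into an estimate for most vertices of a state. The point is that a state with many unusual vertices can be pinned at these vertices again and again, while long sequences of unusual vertices are rare.

Fix a side $j$. Let $\mathcal L_i$ be sets of pairs $(\sigma,v)$ with $v\in V_j$, and let $f_i\ge n^{-1/4}$ satisfy $\sum f_i\le1$. Assume that
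$$\mathbb P\big((\sigma,v)\in\mathcal L_i\big)\le(f_i/D)^{101}$$
conditionally on the edges avoiding $v$, and after any one edge has been inserted at $v$. Call $\sigma$ *calm* if, for each $i$, the fraction of $v$ with $(\sigma,v)\in\mathcal L_i$ is less than $f_i$.

Let $\mathcal R$ be a set of states containing $\{N<1\}$. Draw $M$ from the Gibbs measure of $\sigma$ and repeat the following step.

> If the current state is in $\mathcal R$, fail. Otherwise, if it is calm, stop. Otherwise take the least $i$ violating calmness, choose $v$ uniformly among the vertices belonging to $\mathcal L_i$, reveal the edge $e\in M$ at $v$, and subtract $e$ from the current state.

We also fail if $v$ is uncovered, if the revealed cost exceeds $n^{0.9}$, or if $\lceil\ln^2n\rceil$ steps have been made. The states at which we stop are called *leaves*. Let $\mathrm{fail}(\sigma)$ be the probability of failure.

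**Lemma 4.** *For $1\le q\le24$ and $n^{-1/2}\le\eta\le1$,*
$$\int_{\text{clean},\ \mathrm{fail}\ge3\eta}\hat N^q\,d\mathfrak m\le C\eta^{-4q-3}\Big(1+\sup\int_{\mathcal R,\ \text{clean}}\hat N^q\,d\mathfrak m\Big),$$
*where the supremum is over the pairs $(V,k)$ that can occur.*

*Proof.* At each step $v$ is uncovered with probability $O(n^{-3/4}\ln^2n)$. By (a), the expected revealed cost per step is $O(n^{1/4})$. So these two causes of failure have total probability at most $\eta$.

Put $X=1+\xi_e+p_e^{-1/4}$ for the revealed edge, and $X=0$ if there is none. Hölder's inequality and cleanliness give
$$\sum_ep_e^{3/4}\le\Big(\sum_ep_e(1+\xi_e)\Big)^{3/4}\Big(\sum_e(1+\xi_e)^{-3}\Big)^{1/4}\le C_0nD^{1/4}.$$
Thus $X$ has conditional mean at most $D/f_i$, and $\prod(f_iX/D)$ is a supermartingale. It exceeds $1/\eta$ with probability at most $\eta$. On all other runs,
$$1\le\eta^{-4q-2}\prod(D/f_i)^{4q+2}(1+\xi_e)^{-2}p_e^q.$$
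By (6), the current state $\sigma_t$ satisfies $\hat N(\sigma)\prod p_e\le\hat N(\sigma_t)$. Define
$$\mathcal Tg(\sigma)=\sum_if_i^{-1}(D/f_i)^{4q+2}\operatorname{avg}_v\mathbf 1_{\mathcal L_i}(\sigma,v)\sum_{e\ni v}(1+\xi_e)^{-2}g(\sigma-e).$$
Then $\hat N(\sigma)^q$ times the probability that such a run is in a set $\mathcal B$ at time $t$ is at most $\eta^{-4q-2}\mathcal T^t(\hat N^q\mathbf 1_{\mathcal B})(\sigma)$.

The Mecke formula and the assumption on $\mathcal L_i$ give $\int\mathcal Tg\,d\mathfrak m\le\frac12\int g\,d\mathfrak m$ for $g\ge0$ supported in the enlarged range of budgets. Sum over $t$ with $\mathcal B$ the clean part of $\mathcal R$. Runs of full length contribute at most $2^{-\ln^2n}n^C$. Markov's inequality finishes the proof. ∎

Call $\sigma$ *stable* if, for a new vertex $u$ with independent edges on any side,
$$\mathbb P\big(N(\sigma)/N(\sigma+u)>e^{d^{-2}+t}\ \big|\ \sigma\big)\le D^{-d(1+t)}\qquad\text{for all }t\ge0.$$
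In particular, if $\sigma-u$ is stable, then
$$\mathbb E[\max(1,y(u))^8\mid\sigma-u]\le1+1/d,\qquad\mathbb E[y(u)^{600d}\mid\sigma-u]\le C. \tag{9}$$

**Lemma 5.** *For $1\le q\le24$, $\displaystyle\int_{\text{clean, not stable}}\hat N^q\,d\mathfrak m\le C$.*

*Proof.* Put $\varepsilon=d^{-3}$ and $m_0=3d^{11}\ln D$. Given $\sigma_v$, consider the Poisson points $\rho_e$ of the edges at $v$ with $\xi_e\le1/\varepsilon$. Choose $\rho_0$ so that the points $>\rho_0$ have total intensity at most $m_0$, and the points $\ge\rho_0$ have total intensity at least $m_0$. The sum $S_v=\sum\min(\rho_e,\rho_0)$ then has conditional mean $m_v\ge m_0\rho_0$.

Let $\mathcal L$ be the event that $S_v>(1+2\varepsilon)m_v$ or that more than $3m_0$ of the points exceed $\rho_0$. By the Chernoff bound it has probability at most $2D^{-d^5}$, even after an insertion. We apply Lemma 4 with this single set, with $f=\eta=\varepsilon$, and with $\mathcal R$ the non-diffuse states. By Lemma 3, it suffices to show that a clean state with $\mathrm{fail}<3\varepsilon$ is stable on side $j$.

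Outside $\mathcal L$, split $T_v$ into small points, large points and expensive edges. Using $p_e=\pi_v\rho_e/T_v$, we get
$$\pi_v\le(1+2\varepsilon)\frac{\pi_vm_v}{T_v}+\Big(3m_0\sum_{e\ni v}p_e^2\Big)^{1/2}+\varepsilon\sum_{e\ni v}p_e\xi_e .$$
Since $3m_0\omega\le\varepsilon^2$, every leaf satisfies $\operatorname{avg}_v(1-\pi_vm_v/T_v)_+\le C_0\varepsilon$.

Let $R(\sigma)$ be $N(\sigma+u)/N(\sigma)$, computed with only those edges at $u$ that cost at most $1/\varepsilon$. By (6),
$$R\ge\frac1{|V_j|+1}\sum_v\frac{\pi_vS'_v}{T_v},$$
where $S_v'$ is formed like $S_v$ from the edges at $u$. We have $S'_v<(1-\varepsilon)m_v$ with probability at most $D^{-d^5}$. So at a leaf, $\mathbb E_u(1-C_0\varepsilon-R)_+\le D^{-d^5}$.

Once the random choices of vertices are fixed, different leaves correspond to disjoint families of matchings, in $V+u$ as well as in $V$. Hence
$$R(\sigma)\ge(1-o(1))\sum P(\text{leaf})R(\text{leaf}),$$
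where $o(1)$ accounts for the binomial coefficients in (4). Markov's inequality now gives $\mathbb P_u(R(\sigma)<1-C_0\varepsilon)\le D^{-d^5/2}$.

Finally, the edges at $u$ with costs in $(\ell/\varepsilon,(\ell+1)/\varepsilon]$ give independent copies $R_\ell$ of $R$. For every $\ell\ge0$ we have $N(\sigma+u)/N(\sigma)\ge e^{-A\ell/\varepsilon}R_\ell$. The probability in the definition of stability is therefore at most $D^{-d^5(1+\lfloor\varepsilon t/A\rfloor)/2}\le D^{-d(1+t)}$. ∎

Call $\sigma$ *flat* if $\operatorname{avg}_a\rho_{\sigma,I}(a,0)^4\le(1+1/d)^{|I|}$ for every set $I$ of sides with excess.

**Lemma 6.** $\displaystyle\int_{\text{clean, not flat}}\min(N,n^d)^4\,d\mathfrak m\le C$.

*Proof.* All integrals below are over clean states. First fix one side with excess. Since $y\le n$, whenever $y(u)\ge1$ and $1\le p\le q$ we have
$$y(u)^p\hat N(\sigma)^q\le\hat N(\sigma-u)^q+\hat N(\sigma-u)^{2q}. \tag{10}$$

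For $0\le i\le\frac1{30}\ln n$ put $z_i=e^{d^{-2}+i}$ and $f_i=d^{-3}e^{-6i}$. Let $\mathcal L_i$ be the event that $\sigma-u$ is stable and $y(u)>z_i$. Inserting an edge at $u$ decreases $y(u)$, so the hypothesis of Lemma 4 holds. Put
$$Q=\operatorname{avg}_u\,y(u)\mathbf 1\{y(u)>1,\text{ and either }\sigma-u\text{ is not stable or }y(u)>n^{1/30}\}.$$
By (10), Lemma 5 and the definition of stability, $\int Q\hat N^{12}d\mathfrak m\le C$. Take $\mathcal R=\{N<1\}\cup\{Q>\eta\}$. Lemma 4 gives $\int_{\mathrm{fail}\ge3\eta}\hat N^{12}d\mathfrak m\le C\eta^{-52}$.

At a leaf, $\operatorname{avg}(y-z_i)_+\le C_0d^{-3}e^{-5i}+\eta$. By (6), $y/|V_j|$ is the law of a uniformly chosen uncovered vertex. Up to mass $\mathrm{fail}(\sigma)$, it is thus a mixture of the corresponding laws at the leaves. So $\mathrm{fail}(\sigma)<3\eta$ implies
$$\operatorname{avg}\,(y-e^{d^{-2}}z_i)_+\le C_0d^{-3}e^{-5i}+4\eta\qquad\text{for all }i.$$

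On the level $\hat N\in[z,ez)$, where $z=1,e,e^2,\dots$, take $\eta=z^{-1/(4d)}$ and $y_*=z^{1/(100d)}$. Put $y_*=1$ when $N<1$. Outside a part of the level of measure $Cz^{-11}$, and for $z\ge C$,
$$\operatorname{avg}\min(y,y_*)^4\le e^{8/d^2}+C_0d^{-3}+C_0\eta y_*^3\le1+\tfrac1{2d}.$$

We claim that also $\int\hat N^4\operatorname{avg}\,y^4\mathbf 1\{y>y_*\}\,d\mathfrak m\le C$. If $N(\sigma-u)<1$ or $\sigma-u$ is not stable, this follows from (10), (5) and Lemma 5. Otherwise note that $y>y_*$ implies $\hat N(\sigma)\le ey^{100d}$. The integrand is then at most $Cy^{600d}/\hat N(\sigma-u)$, and (9) and (5) apply. Altogether, $\Delta=(\operatorname{avg}y^4-1-\frac1{2d})_+$ satisfies $\int\Delta\hat N^4d\mathfrak m\le C$.

Now let $\Delta_I=\big(\operatorname{avg}_a\rho_{\sigma,I}(a,0)^4-(1+\frac1{2d})^{|I|}\big)_+$. For a side $j\in I$,
$$\Delta_I(\sigma)\le2\Delta(\sigma)+\operatorname{avg}_uy(u)^4\Delta_{I\setminus j}(\sigma-u),\qquad y(u)\min(N(\sigma),n^r)\le\min(N(\sigma-u),n^{r+1}).$$
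By induction, $\int\Delta_I\min(N,n^{2d+1-|I|})^4d\mathfrak m\le C$. A state that is not flat has $\Delta_I\ge\frac1{2d}$ for some $I$. ∎

Call a state *regular* if it is clean, stable and flat, and $N\ge1$. Lemmas 2, 5 and 6 give
$$\mathfrak m(\text{not regular},\ N\ge z)\le Cz^{-4}+Cn^{-19}\qquad(z\ge1). \tag{11}$$
In a flat state $y\le(2n)^{1/4}$, so (6) gives
$$\pi_v\ge1-n^{-1/2}\quad\text{for every }v. \tag{12}$$

### 2.4 Poisson sums and exceptional states

A *good kernel* is a positive function $\rho(a,\xi)$, with $a$ in a probability space and $\xi\ge0$, such that
$$\operatorname{avg}\rho(a,0)=1,\qquad\operatorname{avg}\rho(a,0)^4\le3,\qquad\dot\rho:=-\partial_\xi\rho\in[\rho/A,A\rho].$$
The kernel of a flat state is good. Consider a Poisson process of points $(a,\xi)$ with intensity $D'\in[D/2,D]$. Let $T$ and $T'$ be the sums over it of two good kernels $\rho$ and $\rho'$. We allow the kernels to be extended by zero to a common space of mass at most 2. Put
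$$Y=\frac{\sum\xi\dot\rho}T,\qquad\|\phi\|_*^2=\int_0^\infty\operatorname{avg}_a\phi(a,\xi)^2e^{\xi/A}d\xi.$$

**Lemma 7.** *Let $D\ge e^{d-6}$.*

*(i) $\mathbb E[D/T]\le40A$ and $\mathbb P(T\le D/C_0)\le e^{-D/C_0}$. The moments of $D/T$ and of $\sum\xi\rho/T$ of any fixed order are at most $C_0$.*

*(ii) Suppose that $\Omega\ge0$, and that $\mathbb E\Omega^2\le\eta^2(1+\xi)^4$ after any point $(a,\xi)$ is inserted. Then $\mathbb E\big[(\sum(1+\xi)|\phi|)^2\Omega\big]\le C_0\eta D^2\|\phi\|_*^2$.*

*(iii) If $\mathbb E\sum\phi=0$ and $\Omega$ is a product of boundedly many factors $D/T$ and $D/T'$, then $\mathbb E\big[(\sum\phi)^2\Omega\big]\le C_0D\|\phi\|_*^2$.*

*Proof.* By the Paley–Zygmund inequality, $\rho(a,0)\ge1/2$ with probability at least $1/8$. Since $(1-e^{-w})/w\ge1/(1+w)$, it follows that $\mathbb Ee^{-sT}\le(1+s/2)^{-D/(16A)}$. This gives the claims about $T$. By Jensen's inequality, $\sum\xi\rho/T\le2A\ln(\Sigma/T)$, where $\Sigma=\sum e^{\xi/(2A)}\rho$ has mean at most $2AD$. This proves (i).

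For (ii), bound the square by $\sum(1+\xi)^{-2}\cdot\sum(1+\xi)^4\phi^2$ and apply the Mecke formula to the second sum.

For (iii), use the variance of $\sum\phi$ on $\{\Omega\le C_0\}$. The function $\Omega\mathbf 1\{\Omega>C_0\}$ decreases under insertions, so by (i) it satisfies the hypothesis of (ii) with $\eta=1/D$. ∎

Consider at most $C$ states with a common budget, connected by moves $\sigma\leftrightarrow\sigma-u$ and $\sigma\leftrightarrow\sigma_v$. The vertices involved may be fixed or uniformly random. Let $N^*$ be the largest of their values of $N$. Let $\mathcal X$ be the event that $N^*\ge1$ and the states are not all regular.

**Lemma 8.** *We have $\int_{\mathcal X}\Omega\,d\mathfrak m\le C$ in each of the following cases.*

- *(α) $\Omega$ vanishes unless a specified one of the states has $N\ge1$, and $\Omega$ has second moment at most $C$ given that state.*
- *(β) $\Omega=1+\ln N^*$.*
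- *(γ) $\Omega=\mathbf 1\{N(\sigma)\ge1\}\sum_{e\ni v}p_e\xi_e$, where $\sigma$ and $\sigma_v$ are among the states.*

*If $D>e^{d+1}$, the bound improves to $n^{-5}$.*

*Proof.* We first show that for each move from $\sigma$ to $\sigma'$, in either direction,
$$\mathfrak m\big(N(\sigma)\ge z,\ N(\sigma')<z^c\big)\le Cz^{-c}+Cn^{-19}\qquad(z\ge1).$$
This property is transitive. By (11) we may assume that the starting state is regular.

- *From $\sigma-u$ to $\sigma$.* By (9), $\mathbb P(N(\sigma)<\sqrt z\mid\sigma-u)\le2\sqrt z/N(\sigma-u)$. Integrate using (5).
- *From $\sigma_v$ to $\sigma$.* Argue in the same way, using (6) and Lemma 7(i).
- *From $\sigma$ to $\sigma_v$.* By (6) and (12), $N(\sigma)\le2T_vN(\sigma_v)$. Since $\mathbb E[T_v\mid\sigma_v]\le AD$, the measure of $\{N(\sigma)\ge z,\ N(\sigma_v)<\sqrt z\}$ is at most $CDz^{-1/2}$. If $D>e^{d+1}$, only $z\ge e^{2n}$ matters, by (c).
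- *From $\sigma$ to $\sigma-u$.* By flatness, most $u'$ have $y(u')\ge1/2$. The states $\sigma-u'$ and $\sigma-u$ are joined through $(V-u-u',k-1,E)$ by the two preceding moves.

Together with (11) and (5), this gives $\mathfrak m(\mathcal X,\ N^*\ge z)\le Cz^{-c}+Cn^{-19}$. For $D>e^{d+1}$, (c) gives $\mathfrak m(\mathcal X)\le Cn^{-19}$. For $s\ge n^{3/2}$, the first moment gives $\mathfrak m(N^*\ge e^s)\le e^{-s/2}$.

By the Cauchy–Schwarz inequality on dyadic ranges of $\ln N^*$, it now suffices to check that
$$\int_{1\le N^*\le z}\Omega^2d\mathfrak m\le C\ln^3(2Dz).$$
In cases (α) and (β) this follows from (5). In case (γ), Jensen's inequality gives $\Omega\le2A\ln(1+N(\sigma_v)\Sigma)$, with $\Sigma$ as in the proof of Lemma 7. Since $\mathbb E[\Sigma\mid\sigma_v]\le2AD$, (5) applies again. ∎

## 3 Main result

### 3.1 The cavity equation

For smooth $f$ on $[0,\infty)$ with $f(0)=0$, put
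$$\|f\|_2=|f'(0)|+\sup|f''|,\qquad\|f\|_4=\|f\|_2+\sup|wf'''(w)|+\sup|w^2f''''(w)|.$$
For a signed measure $\alpha$ on $(0,\infty)$, write $\alpha f$ for the integral and let $\|\alpha\|=\sup\{|\alpha f|:\|f\|_2\le1\}$. Let $\star$ denote multiplicative convolution. Differentiating $f(ww')$ twice in each variable gives
$$\|\delta_y\star\alpha\|\le\max(1,y)^2\|\alpha\|,\qquad|(\alpha\star\alpha')f|\le C_0\|f\|_4\|\alpha\|\,\|\alpha'\|. \tag{13}$$

For a good kernel, let $\mu$ be the intensity measure of the points $\rho(a,\xi)$, divided by $D$. Fix a number $\tau\in[D/C_0,C_0D]$. Let $\Lambda(\mu)$ be the law of $x=\tau/T$, and put
$$\mathcal U(\mu)=D\int\mathbb E\ln(1+\rho/T)\,\mu(d\rho).$$

**Lemma 9.** *Let $\mu$ and $\tilde\mu$ come from good kernels.*

*(i) $\|\Lambda(\mu)-\Lambda(\tilde\mu)\|\le C_0|(\mu-\tilde\mu)\,\mathrm{id}|+C_0D^{-1}\|\mu-\tilde\mu\|$.*

*(ii) If $\|g\|_4\le1$, there are a number $t$ and a function $f$, depending only on $g$ and $\tilde\mu$, with $|t|+\|f\|_4\le C_0$ and*
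$$(\Lambda(\mu)-\Lambda(\tilde\mu))g=(\mu-\tilde\mu)(t\,\mathrm{id}+f/D)+O(\|\mu-\tilde\mu\|^2).$$

*(iii) $\mathbb EY=\mathcal U(\mu)=1+D^{-1}(\Lambda(\mu)\star\mu)f_U$ for a function $f_U$ that depends only on $D$ and $\tau$ and has $\|f_U\|_4\le C_0$.*

*Proof.* Put $G(T)=g(\tau/T)$. Then $|G^{(j)}(T)|\le C_0(x+x^2)T^{-j}$ for $j=1,2$ if $\|g\|_2\le1$, and for $j\le4$ if $\|g\|_4\le1$. Interpolating linearly between the two intensities gives
$$(\Lambda(\mu)-\Lambda(\tilde\mu))g=\int_0^1(\mu-\tilde\mu)f_s\,ds,\qquad f_s(\rho)=D\,\mathbb E_s[G(T+\rho)-G(T)].$$
Lemma 7(i) holds along the interpolation. Hence $|f_s'(0)|\le C_0$ and $\rho^{j-2}|f_s^{(j)}(\rho)|\le C_0/D$ for the relevant $j\ge2$. This proves (i). Interpolating once more gives $\|f_s-f_0\|_2\le C_0\|\mu-\tilde\mu\|$, which proves (ii).

By the Mecke formula,
$$\mathbb EY=-D'\int\xi\,\partial_\xi\operatorname{avg}_a\mathbb E\ln(1+\rho/T)\,d\xi.$$
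Integration by parts turns this into $\mathcal U(\mu)$. The Mecke formula also gives $D\int\mathbb E[\rho/(T+\rho)]\,\mu(d\rho)=1$. So we may take $f_U(w)=D^2\big(\ln(1+w/\tau)-w/(\tau+w)\big)$. ∎

Let $\theta\ge e^{d-5}$. Let $\xi_i$ be the points of a Poisson process of rate $\theta$ on $(0,\infty)$, and let $y_{ij}$ be iid with law $\nu$. The *cavity equation* for $\nu$ is
$$\frac{T^{-1}}{\mathbb ET^{-1}}\sim\nu,\qquad T=\sum_i\rho_i,\qquad\rho_i=e^{-\xi_i}\prod_{j=1}^{d-1}y_{ij}. \tag{14}$$

**Lemma 10.** *Equation (14) has a unique solution $\nu_\theta$ with mean 1 and fourth moment at most $1+1/d$. The corresponding quantity $U(\theta)=\mathbb E\sum_i\ln\frac T{T-\rho_i}$ is Lipschitz, with*
$$|U'(\theta)|\le C_0d\,\theta^{-2},\qquad U(\theta)=1+\frac1{4\theta}+O(d\,\theta^{-3/2}).$$

*Proof.* Write $\theta=D/b$ with $b\in[1/3,3]$, and use the good kernel $e^{-b\xi}\prod_jy_j$. Then $U(\theta)=\mathcal U(\mu)$.

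We have $\mathbb ET=\theta$ and $\operatorname{Var}T\le\theta$. By Lemma 7(i), $\mathbb E(\theta/T)^r=1+O(\theta^{-1/2})$ for $1\le r\le4$. So the map defined by (14) preserves the stated class of laws, which is compact for $\|\cdot\|$.

Changing $\nu$ to $\tilde\nu$ leaves $\mu(\mathrm{id})$ unchanged and moves $\mu$ by at most $C_0d\|\nu-\tilde\nu\|$. By Lemma 9(i), the map is Lipschitz with constant $C_0d/D<1/2$. This gives existence and uniqueness.

The same estimate shows that $\nu_{D/b}$ is $C_0$-Lipschitz in $b$. The bound on $U'$ then follows from Lemma 9(iii). The expansion of $U$ follows from $\ln(1+z)-z/(1+z)=z^2/2+O(z^3)$. ∎

Thus $\lambda=\theta U(\theta)$ is increasing and bi-Lipschitz in $\theta$. Denote its inverse by $\theta(\lambda)$, and put
$$s(\lambda)=\ln\lambda-(d-2)-\int_\lambda^\infty\Big(\frac1{\theta(l)}-\frac1l\Big)dl. \tag{15}$$
Then $s'=1/\theta(\lambda)$ is positive and Lipschitz. We define $\lambda_d$ and $\theta_d$ by
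$$s(\lambda_d)=0,\qquad\theta_d=\theta(\lambda_d).$$
By Lemma 10, $\lambda_d=e^{d-2}+\frac14+o(1)$ and $\theta_d=e^{d-2}+o(1)$ as $d\to\infty$.

Up to a change of variables, (14) is the replica symmetric equation of [10] at temperature $\theta$, with energy $\lambda$ and entropy $s$. So $\lambda_d$ is the value predicted there. The proofs do not use this identification.

**Theorem 1.** *There is an absolute constant $d_0$ such that, for every fixed $d\ge d_0$ and for exponential costs of mean 1, as $n\to\infty$,*
$$n^{d-1}Z^*_{d,n}=\lambda_dn-\frac{d-2}2\,\theta_d\ln n+O(1),\qquad\operatorname{Var}\big(n^{d-1}z^*_{d,n}\big)=O(n).$$

The rest of this section proves the theorem.

### 3.2 Mean-square estimates

For given $D$ and $E$, put
$$\theta=\theta(DE/n),\qquad b^*=D/\theta,\qquad\nu^*=\nu_\theta,\qquad U^*=U(\theta)=b^*E/n.$$
Then $|\partial_Eb^*|\le C_0/n$. Let $\mu^*$ correspond to the kernel $e^{-b^*\xi}\prod_jy_j$ with $y_j\sim\nu^*$ and $D'=D$. Choose $\tau$ so that $\Lambda(\mu^*)=\nu^*$.

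For the actual states we use the following notation.

- $\nu_\sigma$ is the empirical law of $y(u)$ on a side with excess.
- $\mu$ and $\Lambda=\Lambda(\mu)$ correspond to the kernel of $\sigma_v$, and $x_v=\tau/T_v$.
- A prime indicates that a vertex $w$ has been replaced by a new vertex $w'$. The states $\sigma$ and $\sigma'$ are connected through $\sigma_w$.

States have *depth $h$* if $k\ge n-h$ and $n-h\ln^2n\le E\le2n$. Here $1\le h\le C\ln n$. Let $\mathbf E_hX$ be the supremum of $\frac1n\int X\,d\mathfrak m$ over all choices of $V$, $k$ and sides of depth $h$. The integral is restricted to the event that the states occurring in $X$ are regular. For quantities depending on $h$, we write
$$\mathsf P\lesssim\mathsf Q\qquad\text{if}\qquad\mathsf P_h\le d^{C_0}\mathsf Q_{h+C_0}+Ch/n.$$

By Lemma 8, we may impose or drop the regularity of neighbouring states at a price $O(1/n)$. We call this price the *exceptional* contribution. It falls under case (α) unless we say otherwise. The required second moment comes from flatness when random vertices are removed from a regular state, and from (9) or Lemma 7(i) when a vertex is added.

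Put
$$\mathsf B=\mathbf E(b-b^*)^2,\quad\mathsf Y=\mathbf E\|\nu_\sigma-\nu^*\|^2,\quad\mathsf M=\mathbf E\|\mu-\mu^*\|^2,\quad\mathsf X=\mathbf E\|\Lambda-\nu^*\|^2,$$
$$\mathsf K=\mathbf E\big[\operatorname{avg}_{u\ne w,w'}(y(u)-y'(u))^2+(b-b')^2\big].$$

**Lemma 11.** *Each of $\mathsf B,\mathsf Y,\mathsf M,\mathsf X,\mathsf K$ is at most $Ch/n$.*

*Proof.* **Step 1: kernels.** Extend $\rho$ and $\rho'$ by zero to the tuples of $V+w'$, and put $\kappa^2=\|\rho-\rho'\|_*^2+\|\dot\rho-\dot\rho'\|_*^2$. We claim that
$$\mathbf E\kappa^2\lesssim\mathsf K,\qquad\mathbf E\|\dot\rho-b^*\rho\|_*^2\lesssim\mathsf B,\qquad\mathsf M\lesssim\mathsf B+\mathsf Y,\qquad\mathsf X\lesssim\mathsf B+\mathsf M/D. \tag{16}$$
We prove the first three for $\rho_{\sigma,I}$ by induction on $|I|$.

If $I=\emptyset$, then $\rho(\xi)=\exp\big(-\int_0^\xi b(E-t)\,dt\big)$ and $\dot\rho(\xi)=b(E-\xi)\rho(\xi)$. All slopes lie in $[1/A,A]$. So each quantity is bounded by an exponentially weighted integral over $t$ of $(b-b')^2$ or $(b-b^*)^2$ at budget $E-t$. Values $t>\ln^2n$ are negligible. By (11), the event that a state is regular at $E$ but not at $E-t$ has measure at most $C+t$. This settles the base case.

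For the inductive step, we have
$$\rho_{\sigma,I}(ua,\xi)=y(u)\,\rho_{\sigma-u,I\setminus j}(a,\xi),$$
and the same identity holds for $\dot\rho$. The second factor does not depend on the edges at $u$. By (9), the factor $y(u)$ therefore multiplies mean squares by at most $1+1/d$. This proves the second bound.

For the first bound, write $y\rho-y'\rho'=y(\rho-\rho')+(y-y')\rho'$. Use Minkowski's inequality and the flatness of $\sigma'-u$. By symmetry, the terms $u\in\{w,w'\}$ contribute $O(1/n)$.

For the third bound, let $\mu_{\sigma,I}$ be the image of the uniform times Lebesgue measure under $\rho_{\sigma,I}$. Let $\mu_I^*$ be the analogous measure for $e^{-b^*\xi}\prod_{j\in I}y_j$. Then
$$\mu_{\sigma,I}-\mu_I^*=\operatorname{avg}_u\delta_{y(u)}\star(\mu_{\sigma-u,I\setminus j}-\mu^*_{I\setminus j})+(\nu_\sigma-\nu^*)\star\mu^*_{I\setminus j}, \tag{17}$$
and (13) and (9) apply. The factor $D'/D=1-O(dh/n)$ in $\mu$ is harmless.

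Finally, $\mu_{\sigma,I}(\mathrm{id})=\mu_{\sigma,\emptyset}(\mathrm{id})$. So the last bound in (16) follows from the base case and Lemma 9(i).

**Step 2: $\mathsf K\lesssim(\mathsf K+\mathsf B)/D$.** By flatness, at least half of the vertices $u'\ne w,w'$ have $y(u'),y'(u')\in[\frac12,2]$. Both $y$ and $y'$ have mean 1. Hence, for any $t\in[\frac14,4]$,
$$\operatorname{avg}(y-y')^2\le C_0\operatorname{avg}(y-ty')^2+O(1/n).$$
Choose $t=y(u')/y'(u')$ and average over the admissible $u'$. It remains to bound the mean square of $r-r'$ for such $u'$, where $r=N(\sigma-u)/N(\sigma-u')\le2y(u)$.

Up to an exceptional contribution, (6) and (12) give $r=(1+O(n^{-1/2}))\,T_{u'}/T_u$. Here $T_u$ and $T_{u'}$ are conditionally independent sums with the kernel of $(V-u-u',k-1,E)$. The same holds with primes.

Condition on this state and its primed version. Let $t_1=\mathbb ET/\mathbb ET'$, so that $|t_1-1|\le C_0\kappa$. The sums $J_u=T_u-t_1T_u'$ have mean zero, and
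$$\frac{T_{u'}}{T_u}-\frac{T'_{u'}}{T'_u}=\frac{J_{u'}}{T_u}-\frac{T'_{u'}J_u}{T_uT'_u}.$$
By Lemma 7(iii), the mean square of this expression is at most $C_0\kappa^2/D$.

For the slopes, let $\dot T=\sum\dot\rho$. By (12), $b(\sigma)=\dot T_w/T_w+O(n^{-1/2})$, and the same holds for $\sigma'$ with $w'$. Both use the kernel of $\sigma_w$. With $\bar b=\mathbb E\dot T/\mathbb ET$, Lemma 7(iii) gives
$$\mathbb E(\dot T/T-\bar b)^2\le C_0D^{-1}\|\dot\rho-\bar b\rho\|_*^2\le C_0D^{-1}\|\dot\rho-b^*\rho\|_*^2 .$$
Now apply (16).

**Step 3: averages over a side.** Let $G_v$ be either $Y_v=\sum_{e\ni v}\xi_e\dot\rho_e/T_v$, or $g(x_v)$ with $g(0)=0$ and $|g'(x)|\le(1+x)^2$. Let $\chi_v$ be the indicator that $\sigma_v$ is regular, and put $\zeta_v=\chi_v(G_v-\mathbb E[G_v\mid\sigma_v])$. We claim that
$$\mathbf E(\operatorname{avg}_v\zeta_v)^2\lesssim\mathsf K. \tag{18}$$

The diagonal terms give $O(1/n)$. Let $v\ne w$ be on the same side, so that they share no edge. Let $\zeta_v'$ be the value of $\zeta_v$ after replacing $w$, and $\zeta_w''$ the value of $\zeta_w$ after replacing $v$. Each $\zeta$ has conditional mean zero in the edges at its own vertex. Hence
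$$\mathbb E\zeta_v\zeta_w=\mathbb E(\zeta_v-\zeta_v')(\zeta_w-\zeta_w'')\le\mathbb E(\zeta_v-\zeta'_v)^2 .$$
Suppose that $\sigma_v$ and $\sigma_v'$ are both regular. We have
$$|g(x)-g(x')|\le(1+x+x')^2\,\frac{xx'}\tau\sum|\rho-\rho'|,\qquad|Y-Y'|\le\frac{\sum\xi|\dot\rho-\dot\rho'|+Y'\sum|\rho-\rho'|}T.$$
An insertion at cost $\xi$ decreases $x$ and $x'$, and raises $\sum\xi\rho'/T'$ by at most $\xi$. So Lemma 7(ii) gives $\mathbb E(G_v-G_v')^2\le C_0\kappa^2$, conditionally on the two states. By (16), this proves (18).

Every signed measure satisfies $\|\alpha\|\le|\alpha(\mathrm{id})|+\int_0^\infty|\alpha((\cdot-t)_+)|\,dt$. Apply (18) to $g=\mathrm{id}$ and to $g(x)=(1+t)^2(x-t)_+$, and use Minkowski's inequality. This gives
$$\mathbf E\|\operatorname{avg}_v\chi_v\delta_{x_v}-\nu^*\|^2\lesssim\mathsf K+\mathsf X. \tag{19}$$

**Step 4: $\mathsf Y\lesssim\mathsf K+\mathsf X$.** Let $\sigma^-=(V,k-1,E)$, with ratios $y^-$, and put $\Gamma(\sigma)=\tau N(\sigma^-)/N(\sigma)$. By (6),
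$$\pi_vx_v=\gamma\,\Gamma(\sigma)\,y^-(v),\qquad\pi_ux_u=\gamma\,\Gamma(\sigma-u)\,y(u). \tag{20}$$
Put $\bar x=\operatorname{avg}\chi_vx_v$ and
$$\epsilon=(1-\gamma)+\operatorname{avg}(1-\chi_v)y^-(v)+\operatorname{avg}\chi_v(1-\pi_v)x_v.$$
Lemma 8 and (6) give $\mathbf E\epsilon\le Ch/n$. Let $\tilde\Gamma$ be the point of $[\frac12,2]$ nearest to $\Gamma$. Multiply the first identity in (20) by $\chi_v$ and average over $v$. If $\epsilon$ and $|\bar x-1|$ are small, this gives $\Gamma=\bar x+O(\epsilon)$. In all cases it follows that
$$|\tilde\Gamma-\bar x|+(\tilde\Gamma-1)^2\le C_0\big(\epsilon+(\bar x-1)^2\big). \tag{21}$$
By (19), $\mathbf E(\tilde\Gamma-1)^2\lesssim\mathsf K+\mathsf X$.

Now suppose that $\sigma-u$ and $\sigma_u$ are regular, and let $\tilde\Gamma=\tilde\Gamma(\sigma-u)$. Use the second identity in (20), together with (6), (9) and Lemma 7(i). Given $\sigma-u$, the quantity $\|\delta_{y(u)}-\delta_{x_u/\tilde\Gamma}\|$ has $L^2$-norm at most $C_0(dh/n+\mathbf 1\{\Gamma\ne\tilde\Gamma\})$. The indicator is at most $4(\tilde\Gamma-1)^2$. Together with (19), this proves the claim.

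It also shows that the conditional law $\nu^\uparrow$ of $y(u)$ given $\sigma-u$ satisfies
$$\|\nu^\uparrow-\delta_{1/\tilde\Gamma}\star\Lambda\|\le C_0\big(dh/n+(\tilde\Gamma-1)^2\big),\qquad\mathbf E\|\nu^\uparrow-\nu^*\|^2\lesssim\mathsf K+\mathsf X. \tag{22}$$

**Step 5: the cost is close to the budget.** We show that $\mathbf E\langle|H-E|\rangle\le C$. By Lemma 3 and (a), it suffices to bound $\Xi(\sigma)=\langle\min((H-E)_+,5n)\rangle$.

Since $H>E$ wherever the integrand of $\Xi$ is nonzero, summing over one side gives
$$E\,\Xi(\sigma)\le\sum_v\sum_{e\ni v}\xi_ep_e\,\Xi(\sigma-e).$$
For $H>E$ we have $\psi(E-\xi-H)=e^{-A\xi}\psi(E-H)$. So for an edge $e=(a,\xi)$ at $v$,
$$\rho(a,\xi)\,\Xi(\sigma-e)\le e^{-A\xi}\rho(a,0)\,\Xi(\sigma_v-a)+\xi\rho(a,\xi).$$
Moreover, $\operatorname{avg}_a\rho(a,0)\,\Xi(\sigma_v-a)=\Xi(\sigma_v)$. If $\sigma_v$ is regular, the Mecke formula and Lemma 7(i) bound the conditional mean of the inner sum by $40A^{-1}\Xi(\sigma_v)+C_0$. For the other $v$, use $\Xi\le5n$ and Lemma 8(γ). Thus
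$$\mathbf E_h\Xi\le\tfrac12\mathbf E_{h+1}\Xi+C.$$
Iterating $\lceil\log_2n\rceil$ times gives $\mathbf E\Xi\le C$.

**Step 6: the slope.** We compute $\langle H\,(\psi'/\psi)(E-H)\rangle$ in two ways. It equals $Eb+O(A\langle|H-E|\rangle)$. Summing over one side, it also equals $\sum_v\pi_vY_v$. By Step 5, (6) and Lemma 8(γ),
$$\frac En(b-b^*)=\operatorname{avg}_v\chi_v(Y_v-U^*)+\epsilon',\qquad\mathbf E|\epsilon'|\le Ch/n. \tag{23}$$
By Lemma 9(iii), $\mathbb E[Y_v\mid\sigma_v]=\mathcal U(\mu)$ and
$$|\mathcal U(\mu)-U^*|\le C_0D^{-1}(\|\Lambda-\nu^*\|+\|\mu-\mu^*\|).$$
Since $b-b^*$ is bounded, (18) now gives $\mathsf B\lesssim\mathsf K+(\mathsf X+\mathsf M)/D$.

Let $\mathsf S$ be the sum of the five quantities. Step 2, Step 6, (16) and Step 4 bound $\mathsf K,\mathsf B,\mathsf X,\mathsf Y,\mathsf M$, in this order, by $\lesssim\mathsf S/D$. Since $D\ge e^{d-4}$, we get
$$\mathsf S_h\le\tfrac12\mathsf S_{h+C_0}+Ch/n.$$
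As $\mathsf S$ is bounded, $\lceil\log_2n\rceil$ iterations complete the proof. ∎

### 3.3 Estimates of the means

Lemma 11 shows that the errors have size $n^{-1/2}$. Their means are of smaller order.

**Lemma 12.** *For $\sigma=([n]^d,n,E)$,*
$$\int_n^{2n}\big|\mathbb E[\mathcal U(\mu)-U^*;\ \sigma_v\text{ regular}]\big|\,dE\le C/D.$$

*Proof.* For a random signed measure $\alpha$, let $[\alpha]_h$ be the supremum, over the choices of depth $h$, of
$$\frac1n\int\sup_{\|f\|_4\le1}\big|\mathbb E[\alpha f;\ \text{regular}]\big|\,dE.$$
Define $[\cdot]_h$ for real random variables in the same way, without $f$. Put
$$\mathsf b=[b-b^*],\qquad\mathsf y=[\nu_\sigma-\nu^*],\qquad\mathsf m=[\mu-\mu^*],\qquad\mathsf x=[\Lambda-\nu^*].$$
By Lemma 11 and the Cauchy–Schwarz inequality, any product of two of the errors estimated there contributes $O(h/n)$. We call such terms quadratic.

*We have $\mathsf m\lesssim\mathsf b+\mathsf y$.* For $I=\emptyset$, expand
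$$\int f\Big(\exp\Big(-\int_0^\xi b(E-t)\,dt\Big)\Big)d\xi$$
around the constant slope $b^*$. The linear term has deterministic, exponentially decaying coefficients, and the remainder is quadratic. So $[\mu_{\sigma,\emptyset}-\mu^*_\emptyset]\lesssim\mathsf b$.

In the first term of (17), move the regularity restriction from $\sigma$ to $\sigma-u$ and $\sigma_u$. Then condition on $\sigma-u$, which replaces $\delta_{y(u)}$ by $\nu^\uparrow$. By (13) and (22), replacing $\nu^\uparrow$ by $\nu^*$ costs a quadratic term. Convolution with $\nu^*$ multiplies the norm $\|\cdot\|_4$ of a test function by at most $1+1/d$. The second term of (17) contributes at most $C_0\mathsf y$. Induction on $|I|$ proves the claim.

*We have $\mathsf x\lesssim\mathsf b+\mathsf m/D$.* This follows from Lemma 9(ii) with $\tilde\mu=\mu^*$, because $\mu_{\sigma,I}(\mathrm{id})=\mu_{\sigma,\emptyset}(\mathrm{id})$.

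*We have $\mathsf y\lesssim\mathsf x$.* Up to an exceptional contribution, $\nu_\sigma$ has the same mean as $\nu^\uparrow$. By (22) and (13), up to quadratic terms and $O(h/n)$,
$$(\nu^\uparrow-\nu^*)g=(\Lambda-\nu^*)g-(\tilde\Gamma-1)\int yg'(y)\,\nu^*(dy).$$
By (21), $[\tilde\Gamma-1]\lesssim[\bar x-1]$. Conditioning on $\sigma_v$ gives $[\bar x-1]\lesssim\mathsf x$.

*We have $\mathsf b\lesssim(\mathsf x+\mathsf m)/D$.* Write
$$\Lambda\star\mu-\nu^*\star\mu^*=(\Lambda-\nu^*)\star\mu^*+\nu^*\star(\mu-\mu^*)+(\Lambda-\nu^*)\star(\mu-\mu^*).$$
Lemma 9(iii) and (13) give
$$[\mathcal U(\mu)-U^*]\le D^{-1}\big(C_0(\mathsf x+\mathsf m)+Ch/n\big). \tag{24}$$
The claim follows by taking expectations in (23).

The four bounds give $\mathsf s\lesssim\mathsf s/D$ for $\mathsf s=\mathsf b+\mathsf y+\mathsf m+\mathsf x$. Iterating as before, $\mathsf s_h\le Ch/n$. Now use (24) with bounded $h$. ∎

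### 3.4 Proof of Theorem 1

Let $\sigma=([n]^d,n,E)$ with $n\le E\le2n$, and write $\ln_+=\max(\ln,0)$.

**The derivative in $D$.** The perturbation formula for Poisson processes gives, for a fixed vertex $v$,
$$D\,\partial_D\mathbb E\ln_+N=n\,\mathbb E\sum_{e\ni v}\big[\ln_+N-\ln_+((1-p_e)N)\big].$$
The sum vanishes if $N<1$, and is at most $2+\ln N$ otherwise. So Lemma 8(β) controls the event that $\sigma_v$ is not regular.

If $\sigma_v$ is regular, the Mecke formula shows that the conditional mean of the sum differs from $\mathcal U(\mu)$ by at most
$$D\int\mathbb E\Big[\frac\rho T\,\mathbf 1\{N(\sigma_v)T<1\}\Big]\mu(d\rho)\le\frac{C_0}{DN(\sigma_v)}.$$
By (5), this has integral $O(1/D)$.

Next, $L_D\le E$ implies $N\ge1$, while $L_D>E$ implies $b=A$. By (11) and the bound on $\mathsf B$,
$$\mathfrak m(N\ge1,\ L_D>E)\le C. \tag{25}$$
With Lemma 8, the events $\{\sigma_v\text{ regular}\}$ and $\{L_D\le E\}$ thus differ by a set of measure at most $C$. For $D>e^{d+1}$, both events fail on a set of measure at most $n^{-5}$, by (11), (c) and Lemma 1. Lemma 12 now gives, for all $e^{d-4}\le D\le n^4$,
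$$\frac1n\int_n^{2n}\Big|D\,\partial_D\mathbb E\ln_+N-nU^*\,\mathbb P(L\le DE)\Big|\,dE\le\frac CD. \tag{26}$$

**The endpoints.** Put $\lambda=DE/n$. By Stirling's formula,
$$\mathbb EN=n!^{d-1}\Big(\frac D{n^{d-1}}\Big)^n\int_0^\infty\psi(E-t)\frac{t^{n-1}}{(n-1)!}\,dt\ \asymp\ n^{(d-2)/2}(\lambda e^{2-d})^n .$$
At $D=e^{d-4}$ we have $\mathbb E\ln_+N\le\mathbb EN=o(1)$.

At $D=n^4$, (7) gives $\operatorname{Var}N\le Cn^{-3}\bar N^2\le Cn^{-2}(\mathbb EN)^2$. Since $\ln\mathbb EN=O(n\ln n)$, the inequalities of Chebyshev and Jensen give $\mathbb E\ln_+N=\ln\mathbb EN+O(1)$. By (15), at this value of $D$,
$$\mathbb E\ln_+N=ns(\lambda)+\frac{d-2}2\ln n+O(1).$$

**Integration.** Let $\tilde\lambda$ be the point of $[e^{d-3},e^{d-1}]$ nearest to $L/n$. By Lemma 1 and the first moment, $\tilde\lambda=L/n$ except with probability $e^{-n^c}$.

Integrate (26) against $dD/D$ over $[e^{d-4},n^4]$. The total error is $O(1)$. Since $U^*dD/D=s'(\lambda)\,d\lambda$, the second term integrates to $ns(\lambda)-n\,\mathbb Es(\tilde\lambda)+o(1)$, with $\lambda$ taken at $D=n^4$. Comparing with the endpoint values gives
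$$n\,\mathbb Es(\tilde\lambda)=-\frac{d-2}2\ln n+O(1). \tag{27}$$

**The variance.** Take $D=\frac23e^{d-2}$. Then $L_D\in[n,2n]$ except with probability $e^{-n^c}$. Let $E_*$ be the point of $[n,2n]$ nearest to the budget at which $N=1$. Let $E_*'$ be the same quantity after one vertex of the first side has been replaced. The slope bound and Lemma 8(β) give
$$\tfrac12\mathbb E(E_*'-E_*)_+^2\le A\int\mathbf 1\{N\ge1>N'\}\ln N\,d\mathfrak m\le C.$$
The edge sets at the $n$ vertices of the first side are independent. So the Efron–Stein inequality gives $\operatorname{Var}E_*\le Cn$.

The point of $[n,2n]$ nearest to $L_D$ exceeds $E_*$ by an amount in $[0,n]$, whose mean is at most $C$ by (25). Also $\mathbb EL^4\le n^C$, as one sees from a fixed assignment. Hence $\operatorname{Var}L\le Cn$ and $n\,\mathbb E\tilde\lambda=\mathbb EL+o(1)$.

**Conclusion.** Since $s'$ is Lipschitz, the variance bound gives $\mathbb Es(\tilde\lambda)=s(\mathbb EL/n)+O(1/n)$. Now invert (27), using $s(\lambda_d)=0$ and $s'(\lambda_d)=1/\theta_d$. We obtain
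$$\mathbb EL=\lambda_dn-\frac{d-2}2\,\theta_d\ln n+O(1).\qquad∎$$

## 4 Rate of convergence for general cost distributions

The expansion depends on the cost distribution only through $a_1$.

**Theorem 2.** *Let $d\ge d_0$ be fixed. Let the costs be iid with finite mean, and let their c.d.f. satisfy (1). Then, as $n\to\infty$,*
$$Z^*_{d,n}=a_1\Big(\frac{\lambda_d}{n^{d-2}}-\frac{(d-2)\theta_d}{2}\,\frac{\ln n}{n^{d-1}}\Big)+O\Big(\frac1{n^{d-1}}\Big),$$
*where the implied constant depends on $d$ and $F$.*

*Proof.* Realize each cost as $F^{-1}(1-e^{-X})$, where $X$ is exponential with mean 1. This is a nondecreasing function of $X$, and it equals $a_1X+O(X^2)$ near the origin. Let $z^{\exp}$ be the optimal value for the costs $X$.

By Lemma 1, $z^{\exp}\le e^dn^{2-d}$ except with probability $e^{-n^c}$. On this event the optimal assignments for both arrays have total $X$-cost $O(n^{2-d})$. Hence
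$$|z^*_{d,n}-a_1z^{\exp}|=O(n^{-2(d-2)})=O(n^{-(d-1)}).$$

For the complementary event, bound $z^*_{d,n}$ by the cheapest of three disjoint assignments. Markov's inequality gives $\mathbb P(z^*_{d,n}>t)=O((n/t)^3)$, so $\mathbb E(z^*_{d,n})^2=O(n^2)$. The same bound holds for $z^{\exp}$. By the Cauchy–Schwarz inequality, this event contributes a negligible amount. Theorem 1 completes the proof. ∎

**Corollary.** *Under the assumptions of Theorem 2, $n^{d-2}Z^*_{d,n}$ converges to $a_1\lambda_d$, and this limit lies in the interval proposed in (2). The convergence is eventually from below, with an error of exact order $(\ln n)/n$. In particular, (2) holds for no constant $C$.*

## Conclusions

For every sufficiently large fixed dimension, and for iid costs with finite mean satisfying (1), we have determined the expected optimal value of the random axial MAP up to $O(n^{-(d-1)})$. The leading constant is the one given by the cavity method. It is followed by a negative logarithmic term, which disproves the form of the expansion conjectured in [7].

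That term comes from the factor $n^{(d-2)/2}$ in the expected number of assignments within a given budget. This factor equals 1 when $d=2$, in agreement with the exact formula for the linear problem.

We have not computed $d_0$. The proof uses large $d$ both for the overlap estimates and for the contraction of the cavity equations. Whether (3) holds for $3\le d<d_0$ is left open.
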